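# Bounds on the cost of reusing cross-fitting folds, and its removal by randomized labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semiparametric sensitivity analysis of Yadlowsky, Namkoong, Basu, Duchi and Tian, one nuisance function is learned from binary labels generated by another. The theory uses nested sample splitting. The implementation reuses out-of-fold labels, so each fold helps to train the weights later applied to it. We determine the worst-case cost of this reuse for black-box learners with error $r$. With two folds the remainder has order $r^2$, as under nesting. With three or more it has order $r$, or $r^{3/2}$ if the errors are uniformly small. Our main result is a repair that needs no additional fits: replacing each label by a fair coin with probability $\rho$ reduces the worst-case remainder to $r^2/(r+\rho)$. Any fixed $\rho>0$ restores root-$n$ inference under the usual $o(n^{-1/4})$ rates, with unchanged asymptotic variance. Matching lower bounds, free of logarithmic factors, hold for every pattern of fold reuse.

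## 1 Introduction

Let $W_i=(X_i,Z_i,Y_i)$, $i\le n$, be i.i.d. observations of covariates, a binary treatment and an outcome $Y=Y(Z)$. Rosenbaum's model [16] allows an unobserved confounder to change the odds of treatment by a factor of at most $\Gamma>1$. Yadlowsky et al. [20] show that the sharp lower bound on $E[Y(1)]$ is then
$$
\mu=E[ZY+(1-Z)\theta(X)].
$$
Here $\theta(x)$ solves $E[\psi_{\theta(x)}(Y)\mid X=x,Z=1]=0$, where $\psi_t(y)=(y-t)_+-\Gamma(t-y)_+$. They estimate $\mu$ by cross-fitting the orthogonal score
$$
T(W;\theta,e,\nu)=ZY+(1-Z)\theta(X)+Z\,\frac{\psi_{\theta(X)}(Y)\{1-e(X)\}}{\nu(X)e(X)}, \tag{1}
$$
in which $e(x)=P(Z=1\mid X=x)$ and
$$
\nu(x)=1+(\Gamma-1)P(Y\le\theta(x)\mid X=x,Z=1).
$$

To learn $\nu$, one regresses the labels $1\{Y\le\hat\theta(X)\}$ on $X$. The limit theorem in [20] assumes that the evaluation fold takes no part in this regression or in making its labels. This is arranged by splitting the training data again.

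The experiments in [20] use a cheaper *iterative scheme*, given in Appendix C of that paper. It labels each of the $K$ folds once, using the fit of $\theta$ from the other folds, and then cross-fits $\nu$ on those labels. Both stages thereby use a fraction $1-1/K$ of the data. However, fold $k$ influences every label on which $\hat\nu_k$ is trained. The authors point out this dependence and report that they saw no effect of it numerically.

We ask whether convergence rates alone justify the iterative scheme and, if they do not, how it can be made valid at the same cost.

### 1.1 Bounding the cost of reuse

Let $R_n$ be the difference between the estimator and the sample mean of (1) at the true nuisance functions. Suppose every fit has $L^2$ error at most $r$. We allow each label to be replaced by a fair coin with probability $\rho$ before $\nu$ is learned. The worst-case order of $R_n$ is as follows.

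| Iterative scheme | $L^2$ rates only | $\hat\nu$ also within $r$ uniformly |
|---|---|---|
| $K=2$ | $r^2$ | $r^2$ |
| $K\ge3$, $\rho=0$ | $r$ | $r^{3/2}$ |
| $K\ge3$, general $\rho$ | $r^2/(r+\rho)$ | $r^2/\sqrt{r+\rho}$ |

With two folds, the scheme is valid under the usual condition $r=o(n^{-1/4})$, even though the labels are made by a function trained entirely on the evaluation fold. With three or more folds and no randomization, no $L^2$ rate $n^{-a}$ with $a<1/2$ suffices. Under uniform rates the threshold is $n^{-1/3}$. Randomization recovers $n^{-1/4}$ for every fixed $K$, and the amount required is $\rho\gg\sqrt n\,r^2$.

Other ways of assigning folds to the two stages behave either like $K=2$ or like $K\ge3$. Definition 2.1 says which.

The proofs bound the information that the labels carry about the evaluation fold. About $nr$ labels may differ from those of the true $\theta$, and with three folds they can transmit order $nr$ bits. After a fixed amount of randomization they can transmit only order $nr^2$ bits, although each altered label still differs in distribution from its correct value by a constant.

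### 1.2 Related work

Double machine learning [6] requires the nuisance fits to be independent of the evaluation fold. For a nuisance trained on threshold labels, both [20] and Kallus, Mao and Uehara [11] obtain this by a three-way split. Separate training samples are also used to reduce bias [12], and recent software manages such allocations over graphs of nuisance functions [13]. Without independence, the standard alternatives are entropy conditions or algorithmic stability [5]. We assume neither. To our knowledge, no earlier result proves or refutes the validity of the iterative scheme for black-box learners.

Several of our tools come from elsewhere. Bounding adaptive bias by mutual information is due to Russo and Zou [17] and Xu and Raginsky [19]. Our label noise is Warner's randomized response [18], and the use of noise to permit data reuse is central to [8]. A privacy-style calculation that conditions on the data gives only order $nr$ here. We instead adapt the Gel'fand–Pinsker converse [10], which uses the Csiszár–Körner sum identity [7]; see [2] for its use in information embedding.

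The lower bounds combine parity embedding from steganography [1, 9] with the cyclic strategies of hat-guessing games [4, 15]. Ordering the data to prevent leakage appears in progressive validation [3] and CatBoost [14].

**Notation.** We write $\|\cdot\|_2$ for the $L^2(P_X)$ norm, $\mathsf I$ for mutual information, $\mathsf H$ for entropy and $\mathrm{KL}$ for relative entropy. The relative entropy between Bernoulli laws is $\mathrm{kl}(u\|p)$. The folds $\mathcal I_1,\dots,\mathcal I_K$ have size $m=n/K$, with $K\ge2$ fixed. The data inside and outside fold $k$ are $W_{(k)}$ and $W_{(-k)}$, and $\mathbb P_k$ is the average over fold $k$. Constants in $\lesssim$ do not depend on $n$, $r$, $\rho$ or the learners. We use the Donsker–Varadhan inequality
$$
E_{\tilde P}f\le \mathrm{KL}(\tilde P\|P)+\log E_Pe^f. \tag{2}
$$

## 2 Bounds on the leaked information

### 2.1 Reuse schemes

A *scheme* consists of sets of folds $A_l\subset[K]\setminus\{l\}$ and $S_k\subset[K]\setminus\{k\}$. Given $\rho\in[0,1/2]$, it operates as follows.

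1. A *labeler* $\tilde\theta_l$ is trained on the folds in $A_l$. Each treated unit $i\in\mathcal I_l$ receives the label $V_i=1\{Y_i\le\tilde\theta_l(X_i)\}$.
2. Independently for each such unit, $V_i'$ is a fair coin with probability $\rho$ and equals $V_i$ otherwise.
3. The fit $\hat\nu_k$ is computed from $O_k$, which consists of the covariates, treatments and labels $V_i'$ in the folds of $S_k$.

As in [20], the last step sees the outcomes only through the labels. Learners are arbitrary measurable maps and may depend on $n$. Independent random seeds can be conditioned on. The iterative scheme has $A_l=[K]\setminus\{l\}$ and $S_k=[K]\setminus\{k\}$.

**Definition 2.1.** Write $j\to l$ when $j\in A_l$. A scheme has *feedback* if, for some $k$, there is an infinite walk $k\to l_1\to l_2\to\cdots$ with every $l_i\in S_k$.

The iterative scheme has feedback exactly when $K\ge3$.

**Assumption 1.** There are positive constants $\epsilon,L,\sigma_0$ such that, almost surely:

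- (a) $e(X)\in[\epsilon,1-\epsilon]$, and $E\theta(X)^2<\infty$;
- (b) given $X$ and $Z=1$, the outcome has a density bounded by $L$;
- (c) $E[\exp(|Y-\theta(X)|/\sigma_0)\mid X,Z=1]\le2$.

Parts (a) and (b) follow from the conditions of [20]. Part (c) is stronger than the moment condition used there.

We record two consequences. First, for some constant $\kappa\in(0,1/2]$,
$$
p(X):=P(Y\le\theta(X)\mid X,Z=1)\in[\kappa,1-\kappa]. \tag{3}
$$
Indeed, conditionally, (b) gives $E|Y-\theta|\ge1/(4L)$. By the equation defining $\theta$, both $E(Y-\theta)_+$ and $E(\theta-Y)_+$ are then at least $1/\{4L(1+\Gamma)\}$. Since $E(Y-\theta)^2\le2\sigma_0^2$, Cauchy–Schwarz gives (3).

Second, define the *cost* of giving label $v$ to a treated unit $i$ by
$$
c_i(v)=|Y_i-\theta(X_i)|\,1\big\{v\ne1\{Y_i\le\theta(X_i)\}\big\}.
$$
The label $V_i$ has positive cost only if $Y_i$ lies between $\theta(X_i)$ and $\tilde\theta_l(X_i)$. The labeler is independent of $W_i$. Hence, if $\|\tilde\theta_l-\theta\|_2\le r$,
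$$
E\,Z_ic_i(V_i)\le E\int_0^{|\tilde\theta_l(X_i)-\theta(X_i)|}Lt\,dt\le Lr^2/2. \tag{4}
$$

### 2.2 The information carried by the labels

Let $O_k^\circ$ be the version of $O_k$ obtained when every labeler equals $\theta$.

**Theorem 2.1.** *Let Assumption 1 hold, and suppose $\|\tilde\theta_l-\theta\|_2\le r$ for every $l$ and every input. The following hold for each $k$.*

*(a) If the scheme has no feedback, then $\mathsf I(W_{(k)};O_k)\le 2L^2nr^2/\kappa$.*

*(b) For every scheme, $\mathsf I(W_{(k)};O_k)\le2Lnr$.*

*(c) For every scheme and $\rho>0$,*
$$
\max\big\{\mathsf I(W_{(k)};O_k),\ \mathrm{KL}(P_{O_k}\|P_{O_k^\circ})\big\}\le\frac{4L^2}{\kappa^3}\,\frac{nr^2}{\rho}.
$$

Parts (a) and (b) are proved in Appendix A.2. Part (c) is the main step, and we prove it here. It rests on an inequality for a single unit, proved in Appendix A.1. Write $u_\rho=(1-\rho)u+\rho/2$.

**Lemma 2.1.** *Let $P$ be a law on $\mathbb R$ with density at most $L$, and suppose $p=P((-\infty,\theta])\in[\kappa,1-\kappa]$. Put $c(y,v)=|y-\theta|1\{v\ne1\{y\le\theta\}\}$ and $\lambda=8L/(\kappa^3\rho)$, where $0<\rho\le1/2$. For any jointly distributed $Y\sim\tilde P$ and $V\sim\mathrm{Bernoulli}(u)$,*
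$$
\mathrm{kl}(u_\rho\|p_\rho)\le\mathrm{KL}(\tilde P\|P)+\lambda\,E\,c(Y,V).
$$

The coefficient of $\mathrm{KL}(\tilde P\|P)$ is exactly one. This lets the dependence among the labels cancel, whatever its form.

*Proof of Theorem 2.1(c).* Let $\mathcal D=(X_i,Z_i)_{i\notin\mathcal I_k}$, and condition on $(W_{(k)},\mathcal D)$. Number the treated units in the folds of $S_k$ as $1,\dots,N$. Their outcomes are independent, with laws $P_i$, say. Let $Q$ be the product of the Bernoulli laws with means $q_i=p(X_i)_\rho$, and put $U_i=(V'_{<i},Y_{>i})$. The chain rule gives
$$
\mathrm{KL}(P_{V'}\|Q)=\sum_iE\,\mathrm{kl}\big(P(V_i'=1\mid U_i)\,\|\,q_i\big)-\sum_i\mathsf I(V_i';Y_{>i}\mid V'_{<i}). \tag{5}
$$
All terms are finite because the labels are binary. Two further uses of the chain rule, followed by independence of the outcomes, give
$$
\sum_i\mathsf I(V_i';Y_{>i}\mid V'_{<i})
=\sum_{i<j}\mathsf I(V_i';Y_j\mid V'_{<i},Y_{>j})
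=\sum_j\mathsf I(V'_{<j};Y_j\mid Y_{>j})
=\sum_j\mathsf I(U_j;Y_j).
$$

The randomization of unit $i$ is independent of $(U_i,Y_i,V_i)$. We may therefore apply Lemma 2.1 conditionally on $U_i$, which yields
$$
E\,\mathrm{kl}\big(P(V_i'=1\mid U_i)\,\|\,q_i\big)\le\mathsf I(U_i;Y_i)+\lambda\,E\,c_i(V_i).
$$
The information terms cancel in (5). Averaging over the conditioning and using (4),
$$
E\,\mathrm{KL}(P_{V'\mid W_{(k)},\mathcal D}\,\|\,Q)\le\lambda nLr^2/2=\frac{4L^2nr^2}{\kappa^3\rho}.
$$
The law $Q$ depends only on $\mathcal D$, which is independent of $W_{(k)}$. So the left side bounds $\mathsf I(W_{(k)};V'\mid\mathcal D)\ge\mathsf I(W_{(k)};O_k)$. By convexity it also bounds $\mathrm{KL}(P_{O_k}\|P_{O_k^\circ})$. ∎

**Remark.** Parts (b) and (c) use the labelers only through (4). If the labelers are uniformly within $r$ of $\theta$, then (4) holds with $2Lr^2$ on the right, even for a single labeler trained on the whole sample. The theorem also uses nothing about $\theta$ beyond (3) and the density bound, so it applies equally to labels made from a conditional quantile.

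## 3 Bounds on the estimation error

### 3.1 Estimation procedure

Let $\hat\theta_k$ and $\hat e_k$ be trained on $W_{(-k)}$, and let $\hat\nu_k$ come from a scheme. In the iterative scheme one takes $\tilde\theta_k=\hat\theta_k$. Under the true threshold, the regression of $V'$ on $X$ among treated units is $p(X)_\rho$. A fitted regression $\hat q_k$ therefore gives
$$
\hat\nu_k=1+(\Gamma-1)\frac{\hat q_k-\rho/2}{1-\rho},
$$
clipped to $[1,\Gamma]$.

For $i\in\mathcal I_k$, put $\hat T_i=T(W_i;\hat\theta_k,\hat e_k,\hat\nu_k)$. The outcomes entering this score are not randomized. Let $\hat\mu$ and $\hat\sigma^2$ be the sample mean and variance of the $\hat T_i$. With $T_i=T(W_i;\theta,e,\nu)$, define
$$
R_n=\hat\mu-\frac1n\sum_iT_i,\qquad\sigma^2=\operatorname{Var}(T_1).
$$
We have $ET_1=\mu$. Also $\sigma^2>0$, since (1) is strictly increasing in $Y$ when $Z=1$.

### 3.2 Asymptotic properties and inference

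**Assumption 2.** The fits satisfy $\hat e_k\in[\epsilon,1-\epsilon]$ and $\hat\nu_k\in[1,\Gamma]$. For a deterministic sequence $r=r_n\to0$ with $r\ge n^{-1/2}$, the $L^2$ errors of all $\hat\theta_k,\tilde\theta_k,\hat e_k,\hat\nu_k$ are at most $r$ with probability tending to one.

**Assumption 3.** With probability tending to one, $\max_k\|\hat\nu_k-\nu\|_\infty\le r$.

We allow $\rho$ to depend on $n$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Put $\beta=r^2$ if the scheme has no feedback, and $\beta=r^2/(r+\rho)$ otherwise. Then $\hat\sigma^2\to\sigma^2$ in probability and*
$$
R_n=O_P(\beta).
$$
*If Assumption 3 also holds, then $R_n=O_P(r\sqrt\beta)$.*

The proof is in Appendix B. Combined with the central limit theorem, it gives the following.

**Corollary 3.1.** *Under Assumptions 1 and 2, $\sqrt n(\hat\mu-\mu)/\hat\sigma\Rightarrow N(0,1)$ in each of these cases:*

1. *the scheme has no feedback and $r=o(n^{-1/4})$;*
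2. *the scheme is arbitrary and $\sqrt n\,r^2=o(\rho)$;*
3. *the scheme is arbitrary, Assumption 3 holds and $r=o(n^{-1/3})$.*

The upper bound on $E[Y(1)]$ and the two bounds on $E[Y(0)]$ follow by changing the sign of $Y$ and exchanging the arms. The expansions add. Under the corresponding assumptions, the confidence interval of [20] for the average treatment effect is therefore valid in all three cases.

**Remark.** The procedure in [20] tunes hyperparameters on the full sample. Theorem 3.1 remains true when the grid has fixed finite size and the selected fits satisfy the assumptions. Apply the truncation at the start of Appendix B to each grid point, and take a maximum over the grid.

### 3.3 The rate of $\hat\nu_k$

Assumption 2 asks the second learner to converge on dependent, slightly incorrect labels. With randomization, it is enough to have a guarantee on i.i.d. labels from the true threshold.

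**Proposition 3.1.** *Let $\rho>0$, let Assumption 1 hold, and let the labelers satisfy Assumption 2. Suppose that the second learner, when given $O_k^\circ$, has $L^2$ error exceeding $t$ with probability at most $C_1e^{-c_1nt^2}$ for all $t\ge r$. Then, when given $O_k$, it satisfies $\|\hat\nu_k-\nu\|_2=O_P(r/\sqrt\rho)$.*

*Proof.* Replace any labeler whose error exceeds $r$ by $\theta$. This changes $O_k$ with probability $o(1)$. For any event $B$, inequality (2) with $f=1_B\log\{1/P(B)\}$ gives
$$
\tilde P(B)\le\frac{\mathrm{KL}(\tilde P\|P)+\log2}{\log\{1/P(B)\}}.
$$
By Theorem 2.1(c), for large $t$,
$$
P\big(\|\hat\nu_k-\nu\|_2>tr/\sqrt\rho\big)\le\frac{Cnr^2/\rho+\log2}{c_1t^2nr^2/\rho-\log C_1}+o(1).
$$
Since $nr^2\ge1$, the fraction tends to zero as $t\to\infty$, uniformly in $n$. ∎

For fixed $\rho$ and $r=o(n^{-1/4})$, Corollary 3.1 then applies with a slightly larger rate. The argument needs no smoothness of $x\mapsto P(Y\le\tilde\theta_l(x)\mid X=x,Z=1)$, which is assumed for the nested procedure in [20, Appendix B.2].

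### 3.4 Optimality of the bounds

Let $P_0$ be the law under which $X\sim\mathrm{Unif}[0,1]$, $Z\sim\mathrm{Bernoulli}(1/2)$ and $Y$ are independent, and $Y$ has density
$$
\frac{\Gamma e^{-y}1\{y>0\}+e^{y}1\{y<0\}}{1+\Gamma}.
$$
Assumption 1 holds, with $\theta\equiv0$, $e\equiv1/2$ and $\nu\equiv2\Gamma/(1+\Gamma)$.

No scheme can guarantee a remainder below order $r^2$. If $\hat\theta_k\equiv r\gg n^{-1/2}$ and $\hat e_k,\hat\nu_k$ are exact, then $R_n$ has mean of order $-r^2$ and standard deviation $O(r/\sqrt n)$. The next result shows that the larger bounds are attained as well.

**Theorem 3.2.** *Fix $\Gamma>1$ and a scheme with feedback. Let $r=n^{-a}$ with $0<a<1/2$, and let $\rho\ge0$ satisfy $\rho\log n\to0$. There is $c>0$ such that, under $P_0$:*

*(a) some learners satisfying Assumption 2 have $P\{R_n\ge cr^2/(r+\rho)\}\to1$;*

*(b) some learners satisfying Assumptions 2 and 3 have $P\{R_n\ge cr^2/\sqrt{r+\rho}\}\to1$.*

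*For large $n$, these learners meet their error bounds on every input. When $\rho=0$, all errors in (b) are at most $r$ uniformly.*

*For the iterative scheme with $K\ge3$, one can take $\hat\theta_k=\tilde\theta_k$. Each stage can then use a single permutation-invariant algorithm that is not told which fold any observation belongs to.*

The proof is in Appendix C. The bias is upward, which is the harmful direction for a lower bound. When it dominates $n^{-1/2}$, the lower confidence limit exceeds $\mu$ with probability tending to one. Since the learners meet their bounds on every input, they would give valid inference under nested splitting whenever $a>1/4$.

To see the idea, take $\rho=0$ and divide the covariate space into cells of about $1/r$ units. Raising the threshold by $r$ in a cell changes the parity of its label count with probability bounded away from zero. With two folds the change is invisible, since the parity was essentially a fair coin already. With three folds, the labeler of fold 2 has seen the coin of fold 3, and conversely. Together they can cancel both coins and leave, in the total parity, one bit about fold 1. Randomization destroys the parity of any cell with many more than $1/\rho$ units.

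## 4 Discussion

Reusing out-of-fold threshold labels is harmless with two folds. With more folds, it cannot be justified by the usual $n^{-1/4}$ rates. Randomizing a small fraction of the labels restores the full black-box guarantee, while both stages continue to train on all but one fold.

The learners in Theorem 3.2 are contrived. The theorem limits what can be proved from rates. It is not evidence that boosted trees or sieves misbehave, and it does not contradict the simulations in [20]. Our results are asymptotic, and we have not studied the choice of $\rho$ in finite samples.

Two restrictions should be kept in mind. We assume exponential tails. We also require that the second learner does not see the raw outcomes, from which it could read the threshold shifts in Appendix C directly.

## A Proofs for bounds on the leaked information

### A.1 Proof of Lemma 2.1

We may assume the right side is finite. Put
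$$
x_1=\frac up,\qquad x_0=\frac{1-u}{1-p},\qquad d=|x_1-x_0|,\qquad a_v=x_v^{1-\rho}.
$$
By joint convexity,
$$
\mathrm{kl}(u_\rho\|p_\rho)\le(1-\rho)\,\mathrm{kl}(u\|p)=E\log a_V.
$$
Let $h(y)=\max_va_ve^{-\lambda c(y,v)}$. By (2),
$$
E\log a_V-\lambda E\,c(Y,V)\le E_{\tilde P}\log h\le\mathrm{KL}(\tilde P\|P)+\log E_Ph.
$$
It suffices to show that $E_Ph\le1$.

Let $a_+$ and $a_-$ be the larger and smaller of $a_0,a_1$. Since $px_1+(1-p)x_0=1$, we have $a_-\le1\le a_+$ and $a_+-a_-\le d$. On one side of $\theta$, the function $h$ equals $a_+$. On the other, it equals $\max(a_-,a_+e^{-\lambda|y-\theta|})$. Hence
$$
E_Ph\le pa_1+(1-p)a_0+L\int_0^\infty(a_+e^{-\lambda t}-a_-)_+\,dt.
$$
Using $\log z\ge1-1/z$, the integral is
$$
\frac{a_+-a_--a_-\log(a_+/a_-)}{\lambda}\le\frac{(a_+-a_-)^2}{\lambda a_+}\le\frac{d^2}{\lambda},
$$
with the case $a_-=0$ understood by continuity.

On $(0,1/\kappa]$, the second derivative of $x^{1-\rho}$ is at most $-\rho\kappa^2/2$. So on $[0,1/\kappa]$,
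$$
x^{1-\rho}\le1+(1-\rho)(x-1)-\rho\kappa^2(x-1)^2/4.
$$
Moreover, $p(x_1-1)^2+(1-p)(x_0-1)^2=p(1-p)d^2\ge\kappa d^2/2$. Together these give
$$
E_Ph\le1-\rho\kappa^3d^2/8+Ld^2/\lambda=1.\qquad∎
$$

### A.2 Proof of Theorem 2.1(a) and (b)

**(a)** Let $\mathcal R\subset S_k$ be the set of folds reachable from $k$ by a walk inside $S_k$. Absence of feedback makes $\mathcal R$ acyclic. Let $\mathcal N$ consist of:

- all data in folds outside $\mathcal R\cup\{k\}$;
- the randomized labels of the folds in $S_k\setminus\mathcal R$;
- the covariates and treatments of the folds in $\mathcal R$.

No fold in $S_k\setminus\mathcal R$ has a labeler trained on a fold in $\mathcal R\cup\{k\}$. Thus $\mathcal N$ is independent of $W_{(k)}$. Since $O_k$ is a function of $(\mathcal N,V'_{\mathcal R})$,
$$
\mathsf I(W_{(k)};O_k)\le E\,\mathrm{KL}(P_{V'_{\mathcal R}\mid W_{(k)},\mathcal N}\,\|\,Q),
$$
where $Q$ is the product of the Bernoulli laws with means $p(X_i)_\rho$.

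Order $\mathcal R$ topologically and apply the chain rule fold by fold. By convexity, each term can only increase if we also condition on the outcomes of the earlier folds. Under that conditioning, the labeler $\tilde\theta_l$ of the current fold is fixed. Its labels $V_i$ are then independent, with means within $L|\tilde\theta_l-\theta|(X_i)$ of $p(X_i)$.

Randomization does not increase relative entropy, and $\mathrm{kl}(u\|p)\le(u-p)^2/\{p(1-p)\}$. Each unit therefore contributes at most $2L^2r^2/\kappa$ in expectation.

**(b)** By data processing and independence of the folds,
$$
\mathsf I(W_{(k)};O_k)\le\mathsf I(W_{(k)};V\mid W_{(-k)})\le\mathsf H(V\mid W_{(-k)}),
$$
where $V$ collects the unrandomized labels in $S_k$. For $t>0$, bound this entropy by the cross-entropy against the mass function
$$
v\mapsto\prod_i\frac{e^{-tc_i(v_i)}}{1+e^{-t|Y_i-\theta(X_i)|}}.
$$
By (4), the inequality $\log(1+x)\le x$ and the density bound, the result is at most $tnLr^2/2+2Ln/t$. Take $t=2/r$. ∎

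## B Proof of Theorem 3.1

**Truncation.** Modify each learner to return the true function whenever its output would violate an assumed error bound. Each modified learner is still a function of its permitted input. With probability tending to one the whole procedure is unchanged, so we may assume the bounds hold on every input.

Since $\min(r,r^2/\rho)\le2r^2/(r+\rho)$, Theorem 2.1 gives
$$
B:=\mathsf I(W_{(k)};O_k)\lesssim n\beta.
$$
Note also that $1/n\le r^2\lesssim\beta\le r$.

**Decomposition.** Fix $k$, drop it from the fits, and put
$$
\xi=Z\psi_{\theta(X)}(Y)\frac{1-e}{e},\qquad
\hat\xi=Z\psi_{\hat\theta(X)}(Y)\frac{1-\hat e}{\hat e},\qquad
g=\frac1{\hat\nu}-\frac1\nu.
$$
Then $\|g\|_2\le r$ and $\|g\|_\infty\le s$, where $s=1$ in general and $s=r$ under Assumption 3. We have
$$
\hat T-T=\Big[(1-Z)(\hat\theta-\theta)+\frac{\hat\xi-\xi}{\nu}\Big]+g\xi+g(\hat\xi-\xi). \tag{6}
$$

**The bracket.** This term involves only fits trained on $W_{(-k)}$, on which we condition. Since
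$$
|\hat\xi-\xi|\lesssim|\hat\theta-\theta|+Z|Y-\theta||\hat e-e|,
$$
both $\hat\xi-\xi$ and the bracket have conditional second moment $O(r^2)$.

The function $t\mapsto E[\psi_t(Y)\mid X,Z=1]$ vanishes at $\theta(X)$. Its derivative there is $-\nu(X)$, and this derivative is $(\Gamma-1)L$-Lipschitz in $t$. The conditional mean of the bracket is therefore
$$
\int(\hat\theta-\theta)\frac{\hat e-e}{\hat e}\,dP_X+O(\|\hat\theta-\theta\|_2^2)=O(r^2).
$$
Its average over fold $k$ is $O_P(r^2+r/\sqrt n)=O_P(r^2)$.

**The terms containing $g$.** Assumption 1 and $E[\xi\mid X]=0$ give $E[e^{u\xi}\mid X]\le1+Cu^2$ for $|u|\le c$. Under the product of the marginal laws of $W_{(k)}$ and $O_k$, the function $g$ is independent of fold $k$. Under that law, for $0<t\le c/s$,
$$
E\exp\{tm|\mathbb P_kg\xi|\}\le2e^{Cmt^2r^2},\qquad
E\exp\{m\,\mathbb P_kg^2/s^2\}\le e^{2mr^2/s^2}.
$$
The second bound uses $e^x\le1+2x$ on $[0,1]$. By (2), under the actual law,
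$$
E|\mathbb P_kg\xi|\le\frac{B+\log2}{tm}+Ctr^2,\qquad
E\,\mathbb P_kg^2\le2r^2+\frac{s^2B}m\lesssim\beta.
$$
Taking $t=\min(c/s,\sqrt\beta/r)$ gives $E|\mathbb P_kg\xi|\lesssim r\sqrt\beta+s\beta$. By Cauchy–Schwarz, $\mathbb P_kg(\hat\xi-\xi)=O_P(r\sqrt\beta)$.

Averaging (6) over the folds gives $R_n=O_P(r^2+r\sqrt\beta+s\beta)$. The choices $s=1$ and $s=r$ yield the two stated bounds.

**The variance.** Since $|g|\le1$,
$$
\mathbb P_kg^2\xi^2\le(\mathbb P_kg^2)^{1/2}(\mathbb P_k\xi^4)^{1/2}=o_P(1).
$$
The other two terms of (6) have empirical second moment $O_P(r^2)$. Hence $n^{-1}\sum_i(\hat T_i-T_i)^2=o_P(1)$, and $\hat\sigma^2\to\sigma^2$ in probability. ∎

## C Proof of Theorem 3.2

We work under $P_0$, where $\xi=Z\psi_0(Y)$. The labelers will use the left half of $[0,1]$ to transmit information about the right half.

### C.1 A channel through the labels

Put $\delta=r+\rho$ and $J=\lfloor nr^2/\delta\rfloor$. Then $\delta\log n\to0$, and $n^{1-2a}-1\le J\le nr$ for large $n$.

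Choose disjoint intervals $C_1,\dots,C_J\subset[0,1/2)$ of length $1/(2n\delta)$. This is possible because their total length is at most $r^2/(2\delta^2)\le1/2$. Every labeler will have the form
$$
\tilde\theta_l=\delta\sum_js_{lj}1_{C_j},\qquad s_{lj}\in\{0,1\}.
$$
Its $L^2$ error is at most $r$, and so is its uniform error when $\rho=0$. We take $\hat e_k=e$ and treat two cases together.

- **General case.** Choose $k$ and a walk as in Definition 2.1, and stop the walk at its first repetition. This gives distinct folds $l_1,\dots,l_v\in S_k$ with $k\to l_1$ and $l_i\to l_{i^+}$, where $i^+=i+1$ for $i<v$ and $v^+<v$. The only *sender* is $l_1$, and its *source sample* is fold $k$. All fits other than $\tilde\theta_{l_1},\dots,\tilde\theta_{l_v}$ and $\hat\nu_k$ are exact.
- **Symmetric case.** The scheme is iterative, $K\ge3$ and $\hat\theta_k=\tilde\theta_k$. The construction applies to every $k$ simultaneously. The senders for $k$ are all $l\ne k$, and the source sample of $l$ is its whole training sample $W_{(-l)}$.

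Each sender computes bits $u_{l1},\dots,u_{lJ}$ from the observations with $X\ge1/2$ in its source sample. Let $b_{kj}$ be the product of the $u_{lj}$ over the senders for $k$. Let $\mathcal G$ be generated by all covariates and treatments, together with the outcomes having $X\ge1/2$.

**Lemma C.1.** *For any such rule, there are shifts $s_{lj}$ computable by the labelers, and statistics $\hat b_{kj}$ computable from $O_k$, such that:*

1. *$|\hat b_{kj}|\le C_0$, where $C_0$ depends only on $K$ and $\Gamma$;*
2. *given $\mathcal G$, the $\hat b_{kj}$ are independent over $j$;*
3. *$\max_j|E[\hat b_{kj}\mid\mathcal G]-b_{kj}|\to0$ in probability.*

*In the symmetric case, the shifts and statistics do not use fold memberships.*

*Proof.* Apart from the $\mathcal G$-measurable bits, the construction for $j$ uses only units in $C_j$. This gives the conditional independence. Fix $j$ and drop it from the notation.

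Among the treated units of fold $l$ in this cell, let $M_l$ be the total number, $N_l$ the number with $Y\le0$, and $H_l$ the number with $0<Y\le\delta$. The number of positive labels before randomization is $N_l^*=N_l+s_lH_l$.

The count $M_l$ is binomial with mean $1/(4K\delta)\gg\log n$. By Chernoff's inequality, $\delta M_l\to1/(4K)$ uniformly over cells and folds, on $\mathcal G$-measurable events of probability tending to one. We condition on $\mathcal G$ within these events. All the limits below are then uniform in $j$.

Fix an integer $q\ge2$ and let $\omega=e^{2\pi\mathrm i/q}$. The variable $H_l$ converges in total variation to a Poisson law with mean $\lambda_0=\Gamma/\{4K(1+\Gamma)\}$. Given $H_l$, the count $N_l$ is binomial with a diverging number of trials and success probability tending to $1/(1+\Gamma)$. Hence $N_l\bmod q$ is asymptotically uniform and independent of $H_l$. Different folds are independent.

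We first compute under this limiting law, without randomization.

*General case.* Take $q=2$. With $u$ the sender's bit, set
$$
s_{l_i}=u1\{i=1\}+\sum_{h:\,h^+=i}N_{l_h}\pmod2,\qquad
\zeta=(-1)^{\sum_iN^*_{l_i}}.
$$
Each labeler uses only folds on which it is trained. Let $\pi_0>0$ be the probability that the limiting Poisson variable is odd. Averaging over the $H_l$ and expanding the product gives
$$
E\zeta=\sum_{A\subset[v]}\pi_0^{|A|}(1-\pi_0)^{v-|A|}(-1)^{u1\{1\in A\}}\,
E(-1)^{\sum_hN_{l_h}(1+1\{h^+\in A\})}.
$$
A term vanishes unless $A$ contains every $h^+$. The surviving sets are $[v]$ and, if $v^+\ne1$, the set $\{2,\dots,v\}$. Therefore
$$
E\zeta=c_0+\pi_0^v(-1)^u, \tag{7}
$$
where $c_0$ does not depend on $u$.

*Symmetric case.* Take $q=K-1$ and set
$$
s_l=u_l\,1\Big\{\sum_{l'\ne l}N_{l'}\equiv0\bmod q\Big\},\qquad
\zeta=\omega^{\sum_{l\ne k}N_l^*}.
$$
Both use only totals over the relevant training sample. Write $\chi=e^{\lambda_0(\omega-1)}\ne1$ and $N=\sum_lN_l$. Then
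$$
E\zeta=E\prod_{l\ne k}\omega^{N_l}\big(1+(\chi-1)u_l1\{N_l\equiv N\}\big).
$$
Modulo $q$, the variables $N$ and $(N_l)_{l\ne k}$ are independent and uniform. Given $N$, the $q$ factors are thus independent, with means $(\chi-1)u_l\omega^N/q$. Since $\omega^{qN}=1$,
$$
E\zeta=\Big(\frac{\chi-1}{q}\Big)^q\prod_{l\ne k}u_l. \tag{8}
$$

*Randomization.* Let $\zeta'$ be $\zeta$ computed from the randomized labels. Then $E[\zeta'\mid\text{data}]$ equals $\zeta$ times one factor
$$
\{1+\rho(\omega^{-1}-1)/2\}^{N_l^*}\,\{1+\rho(\omega-1)/2\}^{M_l-N_l^*}
$$
for each fold involved. This factor has modulus at most one. We have $\rho\le\delta\to0$, and $\delta N_l^*\to1/\{4K(1+\Gamma)\}$ in probability. So the factor equals $\varphi_n+o_P(1)$, where
$$
\varphi_n=\exp\Big\{\frac{\rho}{8K\delta}\cdot\frac{\omega^{-1}-1+\Gamma(\omega-1)}{1+\Gamma}\Big\},\qquad|\varphi_n|\ge e^{-1/(4K)}.
$$
By (7) and (8), the required statistics in the two cases are, respectively,
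$$
\hat b=\frac12\Big(1-\frac{\varphi_n^{-v}\zeta'-c_0}{\pi_0^v}\Big)
\qquad\text{and}\qquad
\hat b=\operatorname{Re}\Big\{\Big(\frac{q}{\varphi_n(\chi-1)}\Big)^q\zeta'\Big\}.\qquad∎
$$

In both constructions below, $g_k=1/\hat\nu_k-1/\nu$ is supported on $[1/2,1]$, where $\hat\xi=\xi$. By (6) and the bound on its bracket,
$$
R_n=\frac1K\sum_k\mathbb P_kg_k\xi+O_P(r^2). \tag{9}
$$
As $\delta\to0$, the last term is negligible compared with both claimed lower bounds.

### C.2 Proof of part (a)

The senders will transmit the locations of large outcomes.

Let $w=\lceil A_0\log n\rceil$ for a large constant $A_0$, and let $J'=\lfloor J/(4w)\rfloor$, which tends to infinity. Divide $[1/2,1]$ into $J'$ equal intervals $D_h$. Divide each $D_h$ into $n^3$ equal subintervals, called *addresses*. With probability tending to one, no address contains two observations.

Call an observation *marked* if $Z=1$ and $Y>t_n:=\log(n/J')$. Since $J'\le nr$, we have $t_n\ge a\log n$. The expected number of marked observations in each $D_h$ is the constant $\Gamma/\{4(1+\Gamma)\}$.

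**The code.** Assign $4w$ of the cells $C_j$ to each $D_h$, disjointly. To each address in $D_h$, assign a *codeword* consisting of $w$ of these cells, so that distinct codewords share at most $w/2$ cells.

Such a code exists. Arrange the cells in $w$ groups of four, and let each codeword choose one cell at random from every group. By Hoeffding's inequality, the failure probability is at most $n^6e^{-w/8}$, which is less than one when $A_0>48$.

**The learners.** If a sender's source sample has exactly one marked observation in $D_h$, the sender sets $u_{lj}=1$ on the codeword of its address. All other bits are zero.

In each $D_h$, the second learner selects the first address, if any, whose codeword has average $\hat b_{kj}$ above $3/4$. It sets $\hat\nu_k=1$ on the selected addresses and $\hat\nu_k=\nu$ elsewhere. On every input, $\|\hat\nu_k-\nu\|_2\le\Gamma n^{-3/2}\le r$ for large $n$.

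**Decoding.** The average of $b_{kj}$ over a codeword is one if all senders for $k$ sent that codeword. Otherwise it is at most $1/2$. By Lemma C.1 and Hoeffding's inequality, the average of $\hat b_{kj}$ differs from its conditional mean by more than $1/8$ with probability at most $2e^{-w/(128C_0^2)}$.

There are at most $Kn^4$ such averages. For large $A_0$, a union bound shows that, with probability tending to one, an address is selected exactly when all senders sent its codeword.

**The bias.** On these events, the only observation in a selected address is marked. Every nonzero summand of $\mathbb P_kg_k\xi$ is therefore at least $(1-1/\nu)t_n/m>0$.

There is such a summand whenever $D_h$ contains exactly one marked observation in the whole sample and it belongs to fold $k$. By the Poisson limit, the probability of this event tends to a positive constant. For two distinct intervals, the joint probability tends to its square. Chebyshev's inequality shows that at least $cJ'$ intervals qualify, with probability tending to one. Hence
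$$
\mathbb P_kg_k\xi\gtrsim\frac{J't_n}{n}\gtrsim\frac Jn\gtrsim\frac{r^2}{\delta}.
$$
Equation (9) proves (a). ∎

### C.3 Proof of part (b)

Now the senders transmit the signs of local sums.

Divide $[1/2,1]$ into $J$ equal intervals $D_j$, and put
$$
\Xi_{lj}=\sqrt{J/n}\sum_{i\in\mathcal I_l}\xi_i1\{X_i\in D_j\}.
$$
A sender sets $u_{lj}=1$ when the sum of the $\xi_i$ over its source sample in $D_j$ is positive. The second learner sets
$$
\frac1{\hat\nu_k}=\frac1\nu+c_2r\sum_j\hat b_{kj}1_{D_j}.
$$
The $\hat b_{kj}$ are bounded and $1<\nu<\Gamma$. For a small constant $c_2>0$, this fit therefore satisfies Assumptions 2 and 3 on every input. Moreover,
$$
\mathbb P_kg_k\xi=c_2Kr\sqrt{J/n}\cdot\frac1J\sum_j\hat b_{kj}\Xi_{kj}. \tag{10}
$$

Each $\Xi_{lj}$ has mean zero and variance $E\xi^2/(2K)$. Since $J/n\to0$, its fourth moment is bounded and Lyapunov's theorem applies. For any two distinct intervals, the corresponding $2K$ variables converge jointly to independent centered Gaussians with this variance.

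Given $\mathcal G$, the average $J^{-1}\sum_j(\hat b_{kj}-b_{kj})\Xi_{kj}$ has mean $o_P(1)$ and variance at most $C_0^2J^{-2}\sum_j\Xi_{kj}^2=o_P(1)$, by Lemma C.1. We may thus replace $\hat b_{kj}$ by $b_{kj}$ in the average in (10).

The variables $b_{kj}\Xi_{kj}$ are exchangeable in $j$. Each is an almost everywhere continuous function of $(\Xi_{lj})_{l\le K}$, bounded by $|\Xi_{kj}|$. Uniform integrability shows that their covariances tend to zero and that their means tend to
$$
\gamma=E\big[G_k1\{G_k>0\}\big]
\qquad\text{or}\qquad
\gamma=E\Big[G_k\prod_{l\ne k}1\Big\{\sum_{l'\ne l}G_{l'}>0\Big\}\Big]
$$
in the general and symmetric cases, respectively. Here the $G_l$ are the limiting independent Gaussians.

In both cases $\gamma>0$. Given the other variables, the factor multiplying $G_k$ is the indicator that $G_k$ exceeds a finite threshold, and $E[G_k1\{G_k>t\}]>0$ for every real $t$.

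The average in (10) therefore tends to $\gamma$ in probability. Since $r\sqrt{J/n}\sim r^2/\sqrt\delta$, equation (9) proves (b).

In the symmetric case, every rule in C.1–C.3 is the same for all folds and is a permutation-invariant function of the learner's input. This completes the proof of Theorem 3.2. ∎
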